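# Stable constraint qualification on all goal sets is hidden convexity, for up to two objectives or for any number with regular trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathfollowing methods for realizing the goal of a decision maker rely on the Mangasarian–Fromovitz constraint qualification (MFCQ). In a convex problem it holds for every strictly realistic goal. We prove a converse.

Let the data be $C^2$, with linearly independent active constraint gradients. Let the reservation levels be strictly realistic, and let the set $N$ of feasible points within them be compact and connected. Suppose that there are at most two objectives, or that there are arbitrarily many and the trade-offs are regular. Regular means that at each Pareto critical point in $N$ the gradients of the objectives and active constraints satisfy only one linear relation, in which every objective has positive weight.

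Then the MFCQ holds for all strictly realistic goals, stably under $C^2$ perturbations, if and only if one polynomial change of coordinates makes $N$ convex and all objectives and active constraints strongly quasiconvex. The dimension and the number of constraints are arbitrary. Two examples show that neither half of the regularity assumption can be omitted.

**Keywords:** multiobjective optimization, goal realizer, pathfollowing methods, constraint qualification, hidden convexity

## 1 Introduction

The problem studied in this paper is

$$\text{(MOP)}\qquad \min\{F(x)\mid x\in M\},\qquad M=\{x\in\mathbb R^n\mid g_j(x)\le 0,\ j\in J\},$$

where $F=(f_k)_{k\in K}$, $K=\{1,\dots,l\}$, $J$ is finite, and all functions belong to $C^2(\mathbb R^n,\mathbb R)$. In the dialogue procedure of [1], the decision maker names a goal $\mu\in\mathbb R^l$ and asks for a goal realizer, that is, a point of

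$$M(\mu)=\{x\in M\mid F(x)\le\mu\}.$$

Inequalities between vectors are componentwise. We call $\mu$ *realistic* if $M(\mu)\ne\emptyset$, and *strictly realistic* if $F(x)<\mu$ for some $x\in M$. We fix reservation levels $\mu^0$, put $N=M(\mu^0)$, and assume throughout:

**(A1)** $N$ is compact and connected, and $\mu^0$ is strictly realistic.

**(A2)** At each $x\in N$ the gradients $Dg_j(x)$ with $g_j(x)=0$ are linearly independent.

If $M$ is compact and $\mu^0$ is large, then $N=M$.

The embeddings of [1] shrink a feasible set towards the goal set and follow a path of stationary points (see also [9]). Apart from generic regularity and a suitable start, the existence theorems for such a path require the MFCQ along the way. Asking for this guarantee for all goals leads to the following condition.

**(G)** For every strictly realistic $\mu\le\mu^0$, the MFCQ holds at all points of $M(\mu)$.

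Condition (G) also makes a failure informative. Let $\mu^1<\mu^0$. If the MFCQ fails at a point of $M(\mu^0+t(\mu^1-\mu^0))$ with $0\le t<1$, then $\mu^1$ is not realistic.

Convex problems have property (G), and in [1] they are the class for which success is certain. But (G) is not affected by a change of coordinates or of the scales of the objectives. This suggests two questions.

**Question 1:** Is every problem that has property (G) in a stable way a convex problem written in other coordinates?

**Question 2:** If not, what are the obstructions?

Theorem 3.1 answers Question 1 affirmatively for $l\le2$. It does so for every $l$ under the regularity assumption (A3) of Section 2. The convexification is exact, one map serves all goals, and the active constraints may change along the efficient set. For $l=1$ we obtain a statement on ordinary nonlinear programs (Corollary 3.2). Section 4 exhibits one obstruction for each half of (A3).

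Problems without spurious stationary points have long been characterized by invexity (Hanson [11], Craven [3], Martin [14]). Convexity in other coordinates implies invexity, but an invexity kernel does not provide coordinates. For a single function without constraints, global normal forms are due to Grüne, Sontag and Wirth [8] and to Boumal, Criscitiello and Rebjock [2]. These are the closest earlier results known to us.

With constraints, the difficulty is to use the same map for all functions. Fatkhullin, He, Lan and Wolf [5] assume such a map in their algorithms and show that separate maps leave the problem NP-hard. The stability theorem of [10], applied in [1, Remark 3.14], only shows that the individual sets of an embedding are homeomorphic to a convex set.

Our result is an existence theorem. It gives no bound on the degree or the condition of the change of coordinates.

## 2 Theoretical Background

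We write $c_i$, $i\in K\sqcup J$, for the functions $f_k,g_j$, and put

$$Z_k=N\quad(k\in K),\qquad Z_j=\{x\in N\mid g_j(x)=0\}\quad(j\in J).$$

A *multiplier* at $x\in N$ is a vector $\Lambda=(\lambda,\nu)\ge0$, $\Lambda\neq0$, such that

$$\sum_i\Lambda_iDc_i(x)=0,\qquad \Lambda_i=0\ \text{ if }x\notin Z_i.$$

By (A2), $\lambda\ne0$. We normalize so that $\lambda$ lies in the unit simplex $\Delta$. The pairs $(x,\Lambda)$ then form a compact set. Its projection $S\subset N$ is the set of (Pareto) *critical points*.

By Gordan's theorem, the MFCQ fails at $x\in M(\mu)$, $\mu\le\mu^0$, exactly if $x$ has a multiplier with $f_k(x)=\mu_k$ whenever $\lambda_k>0$.

We use the strong second order condition and, for many objectives, the regularity of the trade-offs.

**(SOC)** For every $x\in S$ and every multiplier $\Lambda$ at $x$, the matrix $\sum_i\Lambda_iD^2c_i(x)$ is positive definite on $\bigcap_{\Lambda_i>0}\ker Dc_i(x)$.

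**(A3)** At every $x\in S$:

- (a) the gradients $Dc_i(x)$ with $x\in Z_i$ satisfy only one linear relation, up to a factor;
- (b) every multiplier has $\lambda_k>0$ for all $k\in K$.

Part (b) asks the reservation levels to exclude the extreme parts of the efficient set, where some objective has weight zero. If no $g_j$ is active on $S$, then (b) implies (a).

A function $c$ is *strongly quasiconvex* (s.q.c.) at $x$ if $D^2c(x)$ is positive definite on $\ker Dc(x)$. Equivalently, along every straight line through $x$, in any regular $C^2$ parametrization, $c'=0$ at $x$ implies $c''>0$ there.

*Rescaling* means replacing $c$ by $(e^{Ac}-1)/A$ with $A>0$, and changing the goals accordingly. It does not affect $N$, $S$, (A1)–(A3), (G), (SOC) or strong quasiconvexity.

If a symmetric matrix is positive definite on the kernel of a positive semidefinite matrix $P$, then adding a large multiple of $P$ makes it positive definite [4]. Hence a function that is s.q.c. on a compact set has a positive definite Hessian there after rescaling.

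A *chart* near a compact set is a $C^2$ diffeomorphism from a neighbourhood of it onto an open subset of $\mathbb R^n$. A $C^2$ map that is injective on the compact set and has invertible derivative there restricts to a chart.

**Definition 2.1** (MOP) is *convexifiable* if there is a chart $h$ near $N$ such that $h(N)$ is convex and each $c_i\circ h^{-1}$ is s.q.c. on $h(Z_i)$.

In this case the rescaled objectives are strongly convex on $h(N)$, and all sets $h(M(\mu))$, $\mu\le\mu^0$, are convex.

We quote three results. As in [1], $C^r_s$ denotes the strong Whitney topology.

**Theorem 2.2**

(a) (cf. [10]) A compact feasible set with $C^2$ data on which the MFCQ holds keeps its homeomorphism type under $C^1_s$-small perturbations of the data.

(b) (cf. [15]) In a parametric problem with $C^2$ data, consider a Kuhn–Tucker pair with linearly independent active gradients that satisfies the strong second order condition. It extends to nearby parameters as a locally unique Lipschitz function.

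(c) (cf. [16]) A closed, connected, locally convex subset of $\mathbb R^n$ is convex.

By (c) and rescaling, a compact connected set is convex if it is described near each of its points by finitely many inequalities whose active functions are s.q.c. at that point.

**Lemma 2.3** Let $Y_i$ be finitely many compact subsets of a Euclidean space. For each $i$, let a condition on pairs $(x,e)$ be given, where $x\in Y_i$ and $e$ lies in a fixed finite-dimensional vector space. Let it be open in $(x,e)$ and convex in $e$. Suppose that for each $x$ some $e$ satisfies all conditions with $x\in Y_i$. Then there is a smooth, compactly supported function $e(x)$ that satisfies all conditions.

**Proof:** A vector that works at $x$ works near $x$, because the $Y_i$ are closed. Use a partition of unity. □

The use of rescaling to make weighted sums sufficient is known in multiobjective optimization (cf. [13]). We need the following version.

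**Lemma 2.4** Assume (SOC). After rescaling,

$$\sum_i\Lambda_iD^2c_i(x)\succ0\quad\text{for all }x\in S\text{ and all multipliers }\Lambda\text{ at }x.\tag{2.1}$$

Whenever (2.1) holds, the following statements are true.

(a) The MFCQ holds on $N$.

(b) For each $\lambda\in\Delta$, the function $\lambda\cdot F$ has exactly one stationary point $x(\lambda)$ on $N$, its global minimizer.

(c) The map $\lambda\mapsto x(\lambda)$ is continuous with image $S$. A point with multiplier $(\lambda,\nu)$ equals $x(\lambda)$.

**Proof:** Rescaling turns the matrix in (2.1) into a positive multiple of $\sum_i\Lambda_i(D^2c_i+A\,Dc_i^TDc_i)$. By [4] and compactness, one value of $A$ serves all $(x,\Lambda)$.

Assume (2.1). By compactness there is $\rho>0$ such that each Lagrangian $\sum\Lambda_ic_i$ is strictly convex on the ball of radius $3\rho$ about its critical point $x$. Thus $x$ is the only minimizer of $\lambda\cdot F$ on the part of $M$ in this ball. If the MFCQ for $N$ failed at $x$, then $x$ would be an isolated point of $N$ with some $f_k(x)=\mu^0_k$. This contradicts (A1), and (a) follows.

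Fix $\lambda$ and put $\varphi=\lambda\cdot F$. A stationary point of $\varphi$ on $N$ has a multiplier proportional to $(\lambda+\theta,\nu)$, where $\theta\ge0$ belongs to the constraints $F\le\mu^0$. So it lies in $S$ and is the only minimizer of $\varphi$ on $N$ within distance $3\rho$. The stationary points $x^1,\dots,x^r$ are therefore at least $3\rho$ apart. Put

$$B_a=\{x\in N\mid |x-x^a|<\rho,\ \varphi(x)<\varphi(x^a)+\varepsilon\},$$

with $\varepsilon>0$ so small that the closure of $B_a$ misses the sphere $|x-x^a|=\rho$.

Gordan's theorem and Lemma 2.3 give a vector field along which all active constraints of $N$ have negative derivative, and along which $\varphi$ has negative derivative on $N\setminus\bigcup B_a$. Its forward flow preserves $N$ and each $B_a$, and every trajectory in $N$ enters some $B_a$. This partitions $N$ into $r$ nonempty relatively open sets, so $r=1$. Statement (c) follows from uniqueness and compactness. □

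The next lemma rests on the fact that a simplicial cone has only one extension to matrix coefficients (cf. [6]).

**Lemma 2.5** Let $a_i\in\mathbb R^p$ be finitely many row vectors and $H_i$ symmetric matrices of a common size. Suppose that the cone $R=\{r\ge0\mid\sum r_ia_i=0\}$ has dimension at most two, and that $\sum r_iH_i\succ0$ for $r\in R\setminus\{0\}$. Then there is an $\mathbb R^p$-valued symmetric bilinear form $\Gamma$ with $H_i-a_i\Gamma\succ0$ for all $i$.

**Proof:** Otherwise, separation gives matrices $Y_i\succeq0$, not all zero, with

$$\sum_i a_i\otimes Y_i=0,\qquad\sum_i\operatorname{tr}(Y_iH_i)\le0.$$

The cone $R$ is pointed and of dimension at most two, so it has linearly independent generators $r^\alpha$. For each $\xi$ the vector $(\xi^TY_i\xi)_i$ lies in $R$. Its coordinates with respect to the $r^\alpha$ are nonnegative quadratic forms in $\xi$. Hence $Y_i=\sum_\alpha r_i^\alpha Q_\alpha$ with $Q_\alpha\succeq0$ not all zero. Then

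$$\sum_i\operatorname{tr}(Y_iH_i)=\sum_\alpha\operatorname{tr}\Big(Q_\alpha\sum_ir_i^\alpha H_i\Big)>0,$$

a contradiction. □

## 3 Convexity properties of the goal sets

**Theorem 3.1** Assume (A1) and (A2), and consider the following statements.

(i) Condition (G) holds for all data in a $C^2_s$-neighbourhood of $(f_k,g_j)$.

(ii) Condition (SOC) holds.

(iii) (MOP) is convexifiable.

Then (iii) ⇒ (ii) ⇔ (i). If $l\le2$, or if $l$ is arbitrary and (A3) holds, all three statements are equivalent, and the chart in (iii) can be chosen to be a polynomial map.

**Corollary 3.2** Consider a nonlinear program $\min\{f(x)\mid x\in M\}$ with $C^2$ data, where $M$ is nonempty, compact and connected and has linearly independent active gradients. Suppose that every Kuhn–Tucker point satisfies the strong second order condition. Then there is a polynomial chart $h$ near $M$ such that $h(M)$ is convex and $f\circ h^{-1}$ is strongly convex on $h(M)$.

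For the proofs, call a chart $H$ a *convex core* if it is defined near a compact set $\mathcal C$ with $S\subset\mathcal C\subset N$, the set $H(\mathcal C)$ is convex, and each $c_i\circ H^{-1}$ is s.q.c. on $H(\mathcal C\cap Z_i)$. We first show that a convex core suffices, by compressing the rest of $N$ into a thin layer around it. Then we construct convex cores.

**Proposition 3.3** If there is a convex core, then (MOP) is convexifiable by a polynomial chart.

**Proof:** Rescale so that $c_i\circ H^{-1}$ has a positive definite Hessian on $H(\mathcal C\cap Z_i)$. Then (2.1) holds. We construct $h$ such that $c_i\circ h^{-1}$ has a positive definite Hessian on $h(Z_i)$.

By compactness, the Hessians are positive definite on $H(O\cap Z_i)$ for some open $O\supset\mathcal C$. We identify $O$ with $H(O)$. Then $N\cap O$ is locally convex.

*Step 1: a transversal ascent field.* Choose $\varepsilon>0$ so small that the closed $\varepsilon$-neighbourhood of $\mathcal C$ lies in $O$, and each point of $N$ in it is joined to its nearest point of $\mathcal C$ by a segment in $N$. Choose a smooth function $u$ with $D^2u\succeq I$ and $u<0$ on $\mathcal C$, such that $U=\{u\le0\}$ lies in this neighbourhood. For example, add $|y|^2/2$ to a large multiple of a mollification of $\operatorname{dist}(y,\mathcal C)-\varepsilon/2$. The set $U\cap N$ is connected and locally convex, hence convex.

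Let $x\in N\cap\partial U$, and suppose that

$$\alpha Du(x)+\lambda\cdot DF(x)+\sum_{x\in Z_j}\nu_jDg_j(x)=0$$

with nonnegative coefficients, not all zero. Let $\bar x\in S$ minimize $\lambda\cdot F$ on $N$; if $\lambda=0$, take any $\bar x\in S$. The segment from $x$ to $\bar x$ lies in $U\cap N$. By the positivity of the Hessians, $Du(x)$ and the active $Dg_j(x)$ are negative on $\bar x-x$. So is $\lambda\cdot DF(x)$ if $\lambda\ne0$. This is a contradiction.

Since $S\subset\operatorname{int}U$, Gordan's theorem and Lemma 2.3 now give a smooth vector field $X$ on $\mathbb R^n$, with flow $\Phi^\tau$, such that

$$Dc_i\,X>0\ \text{ on }Z_i\setminus\operatorname{int}U,\qquad Du\,X>0\ \text{ on }N\cap\partial U.$$

The backward trajectory of $x\in N\setminus\operatorname{int}U$ stays in $N$ until it meets $U$. It does so within a uniformly bounded time, because $f_1$ decreases at a uniform rate. Write $x=\Phi^{T(x)}(p(x))$, where $p(x)\in N\cap\partial U$ is the first point of $U$ met. By transversality, $p$ and $T$ are continuous.

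*Step 2: the compression.* For constants $A,\eta>0$ to be chosen, put

$$\psi(t)=-A^{-1}\log\big(1-(t_+/\eta)^3\big)\quad(t<\eta),\qquad\Psi(y)=\Phi^{\psi(u(y))}(y).$$

The function $\psi$ is convex and $C^2$, vanishes for $t\le0$, and tends to infinity as $t\to\eta$. For $t>0$ we have $\psi''=2\psi'/t+A\psi'^2$. So for $\eta\le2/A$,

$$\psi''\ge A(\psi'+\psi'^2),\qquad\psi'\ge\psi/\eta.\tag{3.1}$$

Let $\eta$ be small. Then $u$ increases along each trajectory leaving $N\cap\partial U$, at a rate bounded below, until it reaches $\eta$. On this initial piece the equation

$$\theta+\psi\big(u(\Phi^\theta(p(x)))\big)=T(x)$$

has exactly one solution $\theta(x)\ge0$. It is continuous in $x$ and tends to zero uniformly as $\eta\to0$.

Put $h(x)=\Phi^{\theta(x)}(p(x))$ on $N\setminus\operatorname{int}U$, and $h(x)=x$ on $N\cap U$. Then $h$ is continuous and $\Psi\circ h=\mathrm{id}$. On $h(N)$, the derivative $D\Psi$ is the product of the derivative of a flow map and the matrix $I+\psi'X\,Du$, whose determinant is $1+\psi'Du\,X>0$. Hence $h$ extends to a chart near $N$ with inverse $\Psi$.

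*Step 3: the Hessians.* On $N\cap U$ nothing has changed. For the remaining points put $G(y,\tau)=c_i(\Phi^\tau(y))$, and consider the compact set

$$E_i=\{(p(x),T(x))\mid x\in Z_i\setminus\operatorname{int}U\}.$$

On $E_i$ we have $G_\tau>0$, and $G_{yy}\succ0$ where $\tau=0$. So there are $m,L,\tau_0>0$, independent of $i$, $A$ and $\eta$, such that on a fixed neighbourhood of $E_i$:

- $G_\tau\ge m$;
- the second derivatives of $G$ are bounded by $L$;
- $G_{yy}\succ0$ if $|\tau|\le\tau_0$.

Choose $A=\max\{L/m,\,2L^2/m^2\}$. Let $x\in Z_i\setminus\operatorname{int}U$ and $y=h(x)$. For small $\eta$, the point $(y,\psi(u(y)))$ lies in that neighbourhood. With $d=Du\,\xi$, the Hessian of $c_i\circ\Psi$ at $y$ in the direction $\xi\neq0$ is

$$G_{yy}(\xi,\xi)+2\psi'd\,G_{y\tau}\xi+\psi'^2d^2G_{\tau\tau}+G_\tau\big(\psi''d^2+\psi'D^2u(\xi,\xi)\big).$$

Use $2L|\xi||d|\le\frac m2|\xi|^2+\frac{2L^2}{m}d^2$ and (3.1). The expression is then at least

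$$G_{yy}(\xi,\xi)+\tfrac m2\psi'|\xi|^2.$$

This is positive if $\psi\le\tau_0$. If $\psi>\tau_0$, then $\psi'\ge\tau_0/\eta>2L/m$ for small $\eta$, and it is positive again.

A sufficiently close $C^2$ approximation of $h$ by a polynomial map, on a compact neighbourhood of $N$, is still a chart near $N$ and keeps the Hessians positive definite. The image of $N$ is connected and locally convex, hence convex. □

**Fibred coordinates.** Both constructions below begin in the same way. Suppose that $S$ is contractible, and that $\sigma$ is a $C^2$ map into $\mathbb R^d$ which is injective on $S$ and has rank $d$ there.

The bundle $\ker D\sigma$ is trivial over $S$. So there is a smooth $(n-d)\times n$ matrix function $B(s)$ such that $D\sigma$ and $B(\sigma)$ together form an invertible matrix on $S$. The derivative of

$$x\mapsto(s,z)=(\sigma(x),B(\sigma(x))x)$$

differs from this matrix by row operations, so this map is a chart near $S$. In it, $S$ is the graph of a continuous function $\zeta$ on $\Omega=\sigma(S)$.

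Let $\Gamma(s)$ be a smooth $\mathbb R^{n-d}$-valued symmetric bilinear form. We consider inequalities

$$D^2b-\partial_zb\,\Gamma\succ0\tag{3.2}$$

on compact subsets of $S$, for finitely many functions $b$. They may be required in all directions or only in the $z$-directions. By the chain rule, a substitution $z\mapsto W(s,z)$ preserves (3.2) if $\Gamma$ is replaced by $W_z\Gamma-D^2W$, written in the new coordinates.

Let $\tilde\zeta$ be smooth and uniformly close to $\zeta$, and take

$$W=z+\tfrac12\Gamma_{zz}(s)\big(z-\tilde\zeta(s),z-\tilde\zeta(s)\big).\tag{3.3}$$

On $S$, the matrix $W_z$ is close to $I$, and $W_{zz}=\Gamma_{zz}$. We may therefore first replace the block $\Gamma_{zz}$ by $W_z^{-1}W_{zz}$ without destroying (3.2). After the substitution, (3.2) holds with a continuous $\Gamma$ whose $zz$-block is zero.

**Proposition 3.4** If $l\le2$ and (SOC) holds, there is a convex core.

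**Proof:** We may assume (2.1). By (A2), the multipliers at any point span a space of dimension at most $l$.

If $S=\{\bar x\}$, apply Lemma 2.5 to $Dc_i(\bar x)$ and $D^2c_i(\bar x)$ for the indices with $\bar x\in Z_i$. In the chart $x\mapsto x+\frac12\Gamma(x-\bar x,x-\bar x)$, the Hessians at $\bar x$ are $D^2c_i-Dc_i\,\Gamma\succ0$. This is a convex core, and it covers the case $l=1$.

Otherwise $l=2$, and the minimizers $x^1,x^2$ of $f_1,f_2$ on $N$ are distinct. Add constants so that $\min_Nf_1=\min_Nf_2=\delta$, with $\delta>0$ small. Put

$$\omega=f_1+f_2,\qquad\sigma=f_1/\omega,\qquad b_0=-1/\omega,\qquad b_j=g_j/\omega\quad(j\in J),$$

and $Z_0=N$. In the rest of this proof, $i$ runs over $\{0\}\sqcup J$.

*Step 1: a second order condition.* Let $x\in S$ and $\mathcal L=\alpha\sigma+\sum_{x\in Z_i}r_ib_i$, where $\alpha\in\mathbb R$, $r\ge0$ and $(\alpha,r)\ne0$. We claim that, for small $\delta$,

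$$D\mathcal L(x)=0\quad\Longrightarrow\quad D^2\mathcal L(x)\succ0.\tag{3.4}$$

With $\lambda=(\alpha-\mathcal L(x),-\mathcal L(x))$ we have

$$\omega\,(\mathcal L-\mathcal L(x))=\lambda\cdot F+\sum_jr_jg_j-r_0.$$

This function vanishes at $x$ together with its gradient, and its Hessian there is $\omega D^2\mathcal L$. In particular $\lambda\cdot F(x)=r_0\ge0$. By (A2), $\lambda\ne0$. If $\lambda\ge0$, then (3.4) follows from (2.1).

Otherwise we may assume, by symmetry and scaling, that $\lambda_2<0$ and $\lambda_1=1$. Take a multiplier at $x$. Either its second weight is zero, or a positive multiple of it cancels $\lambda_2$. In both cases $x$ has a multiplier $((1,0),\nu^1)$, so $x=x^1$. Now $\lambda\cdot F(x^1)\ge0$ gives

$$|\lambda_2|\le\frac{\delta}{f_2(x^1)-f_2(x^2)}.$$

By (A2), also $r_j-\nu^1_j=O(\delta)$. So (3.4) follows from (2.1) at $x^1$ if $\delta$ is small.

*Step 2: coordinates.* Taking $r=0$ and $\alpha=\pm1$ in (3.4) shows that $D\sigma\ne0$ on $S$.

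Let $\bar x\in S$ and $x\in N$ satisfy $\sigma(x)=\sigma(\bar x)$. Then $F(x)$ is a multiple of $F(\bar x)$. By Lemma 2.4, the factor exceeds $1$ unless $x=\bar x$. Hence $\sigma$ is injective on $S$, and $b_0(x)\ge b_0(\bar x)$. Since $S$ is connected, it is an arc over an interval $\Omega$. In fibred coordinates we obtain

$$b_i(s,z)\ge b_i(s,\zeta(s))\qquad\text{for }(s,z)\in Z_i,\ s\in\Omega.\tag{3.5}$$

For $i\in J$ this holds because the left side is zero.

At a point of $S$, consider the cone of $r\ge0$ with $\sum r_i\partial_zb_i=0$, summed over the active indices. Each such $r$ determines linearly an $\alpha$ with $D\mathcal L=0$. By (A2), the map $r\mapsto(\alpha,r_0)$ is injective on the span of the cone, so the cone has dimension at most two. Also $D^2\sigma=0$ in these coordinates. By (3.4) and Lemmas 2.5 and 2.3, there is a smooth $\Gamma(s)$ such that (3.2) holds for $b_i$ on $S\cap Z_i$, in all directions.

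After the substitution (3.3) and a smooth approximation, the quadratic form of $\Gamma$ is $2s'P(s)z'+s'^2a(s)$. The substitution $z\mapsto A(s)z$, where $A$ is an invertible solution of $A'=AP$, removes the mixed term. Thus, with a new continuous function $a$,

$$D^2b_i-(\partial_zb_i\,a(s))\,ds^2\succ0\quad\text{on }S\cap Z_i.\tag{3.6}$$

By compactness there is $\varepsilon>0$ such that the following holds on each ball $\{s\}\times\{|z-\zeta(s)|\le2\varepsilon\}$, $s\in\Omega$:

- inequality (3.6) holds at its points in $Z_i$;
- $b_0$ is convex in $z$;
- each $b_j$ is either negative or convex in $z$.

For fixed $s$, the constraints $F\le\mu^0$ are upper bounds on $b_0$. So $N$ meets each ball in a convex set containing its centre. Convexity and (3.5) give, at points of $Z_i$ in these balls,

$$\partial_zb_i\,(z-\zeta(s))\ge0.\tag{3.7}$$

*Step 3: the chart.* Extend $\zeta$ and $a$ continuously to $\mathbb R$. For $\kappa>0$ let $z_\kappa$ be a solution of

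$$z''=\kappa^2(z-\zeta(s))-a(s),\tag{3.8}$$

and put

$$H(s,z)=\big(e^{2\kappa s},\ e^{\kappa s}(z-z_\kappa(s))\big).$$

The straight lines of this chart are the straight lines in the fibres $s=\mathrm{const}$ and the graphs of the solutions of (3.8). We parametrize the former affinely and the latter by $s$. By (3.6) and (3.7), $b_i''>0$ along all of them at the points of $Z_i$ in the balls. Moreover $\sigma''=0$.

It follows that $g_j=\omega b_j$ is s.q.c. in the chart $H$ at these points of $Z_j$. At a point of $N$ in the balls where $f_1=c$, we have $c>0$ and

$$f_1-c=\omega(\sigma+cb_0),$$

so $f_1$ is s.q.c. there as well. For $f_2$ use $f_2-c=\omega(1-\sigma+cb_0)$.

Finally fix a smooth $\tilde\zeta$ with $|\tilde\zeta-\zeta|\le\varepsilon/2$. Put $q=|z-\tilde\zeta(s)|^2$ and

$$\mathcal C=\{(s,z)\in N\mid s\in\Omega,\ q\le\varepsilon^2\}.$$

This set is compact and connected and contains $S$. Where $q=\varepsilon^2$, we have $(z-\tilde\zeta)\cdot(z-\zeta)\ge\varepsilon^2/2$. Along (3.8) this gives

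$$q''\ge\kappa^2\varepsilon^2-2\varepsilon\max_\Omega|a+\tilde\zeta''|,$$

which is positive for large $\kappa$. In the fibres, $q''>0$ trivially. The condition $s\in\Omega$ consists of two linear inequalities in the chart $H$. Hence $H(\mathcal C)$ is convex by Theorem 2.2(c). □

For more objectives there is no differential equation like (3.8) to solve. We use a projective chart instead, whose homogeneous coordinates include the exponentials of the objectives.

**Proposition 3.5** If $l\ge2$ and (SOC) and (A3) hold, there is a convex core.

**Proof:** We may assume (2.1).

*Step 1: the fibre problems.* Put

$$v=\frac1l\sum_kf_k,\qquad\sigma=F-v\,(1,\dots,1),$$

so that $\sigma$ takes values in $E=\{s\in\mathbb R^l\mid\sum s_k=0\}\cong\mathbb R^{l-1}$.

By (A3a), the $l-1$ components of $D\sigma$ and the active $Dg_j$ are linearly independent on $S$. Indeed, in a relation between them the coefficients of the $Df_k$ sum to zero, whereas those of the multiplier sum to one.

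By Lemma 2.4, $\sigma$ is injective on $S$. The multiplier is unique and hence continuous on $S$. By Lemma 2.4(c), the identity of $S$ factors through $\Delta$, so $S$ is contractible. We pass to fibred coordinates, in which

$$f_k=s_k+v(s,z).$$

Apply Lemmas 2.5 and 2.3 to the $z$-derivatives of $v$ and the active $g_j$; the cone in question is a ray. After the substitution (3.3) we have $\partial_z^2v\succ0$ on $S$ and $\partial_z^2g_j\succ0$ on $S\cap Z_j$.

The point $\zeta(s)$ is a Kuhn–Tucker point of

$$\min_z\{v(s,z)\mid g_j(s,z)\le0,\ j\in J\}.$$

By Theorem 2.2(b), $\zeta$ and the multipliers $\nu(s)$ extend to an open neighbourhood $\Omega'$ of $\Omega$, with a uniform local Lipschitz constant. The local extensions agree because the fibre problems are strictly convex near $S$.

After shrinking $\Omega'$, there are $r,m>0$ with the following property. On each ball $|z-\zeta(s)|\le r$, $s\in\Omega'$, we have $\partial_z^2v\succeq2mI$, and each $g_j$ is either negative or satisfies $\partial_z^2g_j\succeq2mI$. With $V(s)=v(s,\zeta(s))$, it follows that

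$$v(s,z)\ge V(s)+m|z-\zeta(s)|^2\quad\text{if }(s,z)\in M,\ |z-\zeta(s)|\le r.\tag{3.9}$$

Write $n_j(s)=\partial_zg_j(s,\zeta(s))$. Define $\lambda(s)$ by $\sum\lambda_k=1$ and the second of the equations

$$\partial_zv=-\sum_j\nu_jn_j,\qquad\lambda|_E=-\partial_sv-\sum_j\nu_j\partial_sg_j\qquad\text{at }(s,\zeta(s)).\tag{3.10}$$

On $\Omega$, the pair $(\lambda,\nu)$ is the multiplier. By (A3b) we may assume $\lambda_k\ge\lambda_*>0$ on $\Omega'$.

Let $(s,z)\in N$ with $s\in\Omega'$ and $|z-\zeta(s)|\le r$. By (3.9), $(s,\zeta(s))\in N$, and by (3.10) this point is critical. Therefore $s\in\Omega$ holds automatically for all such points.

*Step 2: a smooth centre slightly inside $M$.* We claim that for all $B,\varepsilon>0$ there is $\gamma'>0$ with the following property. For all large $\kappa$ there is a smooth function $\hat z$ near $\Omega$ with

$$\hat z-\zeta=O(\kappa^{-1}),\qquad D\hat z=O(1),\qquad D^2\hat z=O(\kappa),$$

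such that $\hat g_j(s)=g_j(s,\hat z(s))$ and $\hat v(s)=v(s,\hat z(s))$ satisfy, on $\Omega$,

$$-\kappa\hat g_j\ge\gamma'+B\big(|D\hat g_j|+\kappa^{-1}|D^2\hat g_j|\big)\qquad(j\in J),\tag{3.11}$$

$$\kappa|\hat v-V|+\big|D\hat v+\lambda|_E\big|+\kappa^{-1}|D^2\hat v|\le\varepsilon.\tag{3.12}$$

Let $\zeta_\kappa$ be the convolution of $\zeta$ with an even mollifier of radius $1/\kappa$. Since $\zeta$ is Lipschitz, the quantities $\kappa|\zeta_\kappa-\zeta|$, $|D\zeta_\kappa|$ and $\kappa^{-1}|D^2\zeta_\kappa|$ are bounded. We shall take

$$\hat z=\zeta_\kappa+d/\kappa$$

with a smooth function $d$ independent of $\kappa$. There is a constant $C_0$, independent of $d$, such that for large $\kappa$

$$\kappa\,g_j(s,\zeta_\kappa(s))\le C_0,\qquad|D\hat g_j|+\kappa^{-1}|D^2\hat g_j|\le C_0\qquad\text{on }\Omega.\tag{3.13}$$

Fix $\gamma>0$. If $\nu_j(s)\ge\gamma$, then $g_j(t,\zeta(t))=0$ for all $t$ in a neighbourhood of $s$ of uniform size. Thus

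$$n_j(s)(\zeta(t)-\zeta(s))+\partial_sg_j(s,\zeta(s))(t-s)=O(|t-s|^2).$$

Integrating against the mollifier and its first two derivatives gives, at such $s$,

$$n_j(\zeta_\kappa-\zeta)=O(\kappa^{-2}),\qquad n_jD\zeta_\kappa+\partial_sg_j=O(\kappa^{-1}),\qquad n_jD^2\zeta_\kappa=O(1).\tag{3.14}$$

Let $\Omega_j=\{s\in\Omega\mid g_j(s,\zeta(s))=0\}$ and $C_1=(B+1)C_0+1$. At a given $s$, the active $n_j$ are linearly independent. So for the active indices we can solve $-n_jd=C_1+1$ if $\nu_j\le\gamma$, and $-n_jd=\gamma$ otherwise. Lemma 2.3 then gives a smooth $d$ with

$$-n_jd>0\ \text{ on }\Omega_j,\qquad-n_jd>C_1\ \text{ on }\Omega_j\cap\{\nu_j\le\gamma\},\qquad\Big|\sum_j\nu_jn_jd\Big|<C_2\gamma\ \text{ on }\Omega,$$

where $C_2$ does not depend on $\gamma$. By compactness there are $\gamma'\in(0,\frac12)$ and a neighbourhood of each $\Omega_j$ in $\Omega$ on which $-n_jd\ge2\gamma'$, and on which $-n_jd\ge C_1$ wherever $\nu_j\le\gamma$.

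We have $\kappa\hat g_j=\kappa g_j(s,\zeta_\kappa)+n_jd+o(1)$. This gives (3.11) in three cases.

- Outside that neighbourhood, $-\kappa\hat g_j\to\infty$ uniformly, while the right side of (3.11) stays bounded.
- Inside it, where $\nu_j\le\gamma$, (3.13) gives $-\kappa\hat g_j\ge BC_0+1-o(1)$.
- Inside it, where $\nu_j\ge\gamma$, (3.14) gives $-\kappa\hat g_j\ge2\gamma'-o(1)$ and $|D\hat g_j|+\kappa^{-1}|D^2\hat g_j|=o(1)$.

For (3.12), Taylor's formula and (3.10) give

$$\begin{aligned}\kappa(\hat v-V)&=-\sum_j\nu_jn_j\big(\kappa(\zeta_\kappa-\zeta)+d\big)+o(1),\\ D\hat v+\lambda|_E&=-\sum_j\nu_j(n_jD\zeta_\kappa+\partial_sg_j)+o(1),\\ \kappa^{-1}D^2\hat v&=-\kappa^{-1}\sum_j\nu_jn_jD^2\zeta_\kappa+o(1).\end{aligned}$$

The contribution of $d$ is at most $C_2\gamma$. Of the other terms, those with $\nu_j\ge\gamma$ are $o(1)$ by (3.14). The rest are bounded by a fixed multiple of $\gamma$. Choosing first $\gamma$ small and then $\kappa$ large proves the claim.

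*Step 3: the chart.* Let $\eta>0$ be a small constant, specified below. Apply Step 2 with $B=4/\lambda_*$ and $\varepsilon=\min\{\eta,\lambda_*/4\}$. Put

$$\mathcal C^+=\{(s,z)\in M\mid s\in\Omega,\ |z-\zeta(s)|\le r,\ v\le\hat v+\eta/\kappa\},\qquad\mathcal C=\mathcal C^+\cap N.$$

By (3.11), $\hat z(s)$ is feasible, so $V\le\hat v$. The fibres of $\mathcal C^+$ are convex and contain $\hat z(s)$. The fibres of $\mathcal C$ are convex and contain $\zeta(s)$. Hence $\mathcal C$ is compact and connected, and $S\subset\mathcal C$.

Put $w=z-\hat z(s)$ and $\beta=\kappa\,\partial_zv\,w$. By (3.9) and (3.12), $|w|^2\le5\eta/(m\kappa)$ on $\mathcal C^+$ for large $\kappa$. Convexity and Taylor's formula give

$$\kappa(v-\hat v)\le\beta\le\kappa(v-\hat v)+C_3\kappa|w|^2,$$

where $C_3$ depends only on $v$. We fix $\eta$ so that $\eta(1+5C_3/m)\le\frac12$. Then, on $\mathcal C^+$,

$$-\varepsilon\le\beta\le\tfrac12,\qquad\text{and}\qquad\beta\ge\eta\ \text{ where }v=\hat v+\eta/\kappa.\tag{3.15}$$

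Define

$$Y=(e^{\kappa f_1},\dots,e^{\kappa f_l},w)\in\mathbb R^{n+1},\qquad H=Y\Big/\sum_ke^{\kappa f_k}.$$

The map $H$ takes values in an affine hyperplane, which we identify with $\mathbb R^n$. Its first $l$ components depend only on $s$ and map $E$ diffeomorphically onto the open simplex.

For fixed $s$, the remaining components are a constant multiple of $we^{-\kappa v}$. Their Jacobian determinant in $z$ is a positive multiple of $1-\beta$. Since $\beta<1$, the length $|w|e^{-\kappa v}$ increases strictly along each ray from $\hat z(s)$ within the fibre of $\mathcal C^+$. Hence $H$ is a chart near $\mathcal C$.

*Step 4: convexity.* Take a straight line of this chart through a point of $\mathcal C$. Along it, $Y''$ is a linear combination of $Y$ and $Y'$. After a change of parameter we have $Y''=\kappa^2aY$ at the given point, for some $a\in\mathbb R$. This means

$$f_k''=\kappa(a-f_k'^2),\qquad w''=\kappa^2a\,w.\tag{3.16}$$

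Since $s$ is the orthogonal projection of $F$ onto $E$, we get $|s'|\le|F'|$ and $|s''|\le\kappa|F'|^2$.

Let $b$ be $v$ or a constraint $g_j$ that is active at the point, and let $\hat b(s)=b(s,\hat z(s))$. The chain rule gives

$$b''=D^2b\big((s',z'),(s',z')\big)+(\partial_sb+\partial_zb\,D\hat z)s''+\partial_zb\,D^2\hat z(s',s')+\partial_zb\,w''.$$

As $w=O(\kappa^{-1/2})$, we have

$$\partial_sb+\partial_zb\,D\hat z=D\hat b+o(1),\qquad\partial_zb\,D^2\hat z=D^2\hat b+o(\kappa).$$

Since $\partial_z^2b\succeq2mI$, adding a fixed multiple of $|s'|^2$ to the first term of $b''$ turns it into a strictly positive number $Q_b$. Therefore

$$b''=\hat b''+\kappa^2a\,\partial_zb\,w+Q_b+o(\kappa)|F'|^2,\tag{3.17}$$

uniformly in the point and the line. Here $\hat b''=D\hat b\,s''+D^2\hat b(s',s')$.

Now $\sum\lambda_kf_k''=\lambda\cdot s''+v''$, and $|\hat v''+\lambda\cdot s''|\le\varepsilon\kappa|F'|^2$ by (3.12). Inserting (3.16) and (3.17) gives, for large $\kappa$,

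$$\kappa a(1-\beta)\ge\kappa(\lambda_*-2\varepsilon)|F'|^2+Q_v.$$

Together with (3.15), this yields

$$a>0,\qquad a\ge\lambda_*|F'|^2/4.\tag{3.18}$$

We check the three kinds of inequalities that define $\mathcal C$.

- If $f_k'=0$, then $f_k''=\kappa a>0$ by (3.16).
- If $g_j=0$, convexity in $z$ gives $\partial_zg_j\,w\ge-\hat g_j$. By (3.11), (3.17), (3.18) and the choice of $B$,
 $$g_j''\ge\kappa|F'|^2\big(\lambda_*\gamma'/4-o(1)\big)+Q_{g_j}>0.$$
- If $v-\hat v=\eta/\kappa$, then (3.15), (3.17) and (3.18) give
 $$(v-\hat v)''\ge\kappa|F'|^2\big(\lambda_*\eta/4-o(1)\big)+Q_v>0.$$

For large $\kappa$, the condition $|z-\zeta|\le r$ is never active on $\mathcal C$. The condition $s\in\Omega$ is locally redundant by Step 1. So $H(\mathcal C)$ is convex by Theorem 2.2(c), and $H$ is a convex core. □

**Proof of Theorem 3.1:**

(iii) ⇒ (ii). The Hessian of a Lagrangian at its critical point does not depend on the chart. In the chart $h$, each of its terms is positive definite on the common kernel.

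(ii) ⇒ (i). Rescale so that (2.1) holds. Suppose that the MFCQ fails at $x\in M(\mu)$, $\mu\le\mu^0$. Then $x$ has a multiplier with $\lambda\cdot F(x)=\lambda\cdot\mu$. By Lemma 2.4, $x$ minimizes $\lambda\cdot F$ on $N$, so $\mu$ is not strictly realistic. This proves (G).

It remains to see that the hypotheses of this argument survive $C^2_s$-small perturbations. The perturbed set $N$ stays in any given neighbourhood of the original one. It is connected by Lemma 2.4(a) and Theorem 2.2(a), and $\mu^0$ remains strictly realistic. Conditions (A2) and (2.1) persist by compactness, because a limit of multipliers of perturbed problems is a multiplier of the original problem.

(i) ⇒ (ii). Suppose that (SOC) fails at $\bar x$, for a multiplier $\Lambda$ and a direction $\xi\ne0$. Every multiplier is a positive combination of multipliers of minimal support contained in its own support. So we may assume that the support $I^+$ of $\Lambda$ is minimal. Then $\Lambda$ is, up to a factor, the only linear relation between the $Dc_i(\bar x)$, $i\in I^+$.

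Near $\bar x$, subtract $\varepsilon|x-\bar x|^2$ from one function with index in $I^+$, and subtract $\varepsilon$ from all functions with index outside $I^+$. With a fixed cutoff, this perturbation is arbitrarily $C^2_s$-small. For the new data,

$$\sum_i\Lambda_iD^2c_i(\bar x)(\xi,\xi)<0.$$

Hence there is $\xi_1$ with $Dc_i(\bar x)\xi_1+D^2c_i(\bar x)(\xi,\xi)<0$ for all $i\in I^+$.

Put $\mu_k=f_k(\bar x)$ for $k\in I^+$, and $\mu_k=\mu_k^0$ otherwise. For small $\tau>0$, the point $\bar x+\tau\xi+\frac12\tau^2\xi_1$ shows that $\mu$ is strictly realistic. But the MFCQ fails at $\bar x\in M(\mu)$, so (i) is false.

Finally, if $l\le2$ or (A3) holds, then (ii) ⇒ (iii), with a polynomial chart, follows from Propositions 3.3, 3.4 and 3.5. □

**Proof of Corollary 3.2:** Take $\mu^0>\max_Mf$. At a Kuhn–Tucker point, $Df$ is a combination of the $Dg_j$ with $\nu_j>0$. So (2.1) can be reached by rescaling only the constraints. By Lemma 2.4, $S$ is a single point. The first part of the proof of Proposition 3.4 makes the Hessians positive definite there. The proof of Proposition 3.3 then needs no further rescaling. □

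## 4 Illustrating Examples

Both examples satisfy (A1), (A2) and (SOC). By Theorem 3.1 they have property (G) in a stable way. Neither is convexifiable.

**Example 4.1** (three objectives; (A3b) holds and (A3a) fails). The matrices used here are the standard ones showing that the cone over a square has more than one matrix extension (cf. [6]). Let

$$P_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad P_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad(\alpha_k,\beta_k)=4\big(\cos\tfrac{2\pi k}3,\sin\tfrac{2\pi k}3\big),\quad k=1,2,3,$$

$$a_k=(1+\alpha_k,\,1-\alpha_k,\,1+\beta_k,\,1-\beta_k),\qquad Q_k=I-\tfrac35(\alpha_kP_1+\beta_kP_2).$$

For $(y,w)\in\mathbb R^4\times\mathbb R^2$ put

$$f_k=a_k\cdot y+|y|^2+w^TQ_kw,\qquad g_j=-y_j\quad(j=1,\dots,4),\qquad\mu^0=(\delta,\delta,\delta),\quad\delta>0.$$

The mean of the objectives is $\sum y_j+|y|^2+|w|^2$. So $N$ is compact and shrinks to the origin as $\delta\to0$. It is connected, because it is preserved by $(y,w)\mapsto(\tau^2y,\tau w)$ for $0\le\tau\le1$.

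At the origin, $\lambda$ belongs to a multiplier exactly if $(\alpha,\beta)=\sum\lambda_k(\alpha_k,\beta_k)$ lies in $[-1,1]^2$. This square lies in the interior of the triangle with vertices $(\alpha_k,\beta_k)$, so $\lambda>0$. The eigenvalues of $\sum\lambda_kQ_k$ are at least $1-\frac35\sqrt2>0$. By compactness, (SOC) and (A3b) hold on $N$ for small $\delta$.

Suppose that $h$ is a convexifying chart, and put $\Gamma=Dh(0)^{-1}D^2h(0)$. Let $R_j$ be the $y_j$-component of $\Gamma$, restricted to the $w$-plane. All gradients at the origin vanish on this plane. Strong quasiconvexity therefore gives

$$R_j\succ0,\qquad2Q_k-\sum_ja_{kj}R_j\succ0.$$

The matrices $Y_k=\frac13\big(I+\frac18(\alpha_kP_1+\beta_kP_2)\big)$ are positive definite, and

$$\sum_k Y_k=I,\qquad\sum_k\alpha_kY_k=P_1,\qquad\sum_k\beta_kY_k=P_2.$$

So the four matrices $\sum_ka_{kj}Y_k$ are $I\pm P_1$ and $I\pm P_2$, which are positive semidefinite. Pairing the inequalities with the $Y_k$ gives $\sum_k\operatorname{tr}(Q_kY_k)>0$. But this sum equals $2-\frac{12}5<0$.

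Thus the bound $l\le2$ in Theorem 3.1 is sharp.

**Example 4.2** (six objectives; (A3a) holds and (A3b) fails). In this example not even a homeomorphism makes all goal sets convex. The argument adapts the counting proof that most pseudoline arrangements cannot be straightened (cf. [7]). Obstructions of this kind that are independent of the dimension also occur for convex codes [12].

Let $q$ be large and $\rho=2q+5$. Choose signs $e_{ij}=\pm1$ for $1\le i,j\le q$. Let $\chi(x_1,x_2)$ be smooth with compact support, with $|\chi|\le1$ and $\chi=e_{ij}$ near $(i,j)$. For $x=(x_1,x_2,z)\in\mathbb R^2\times\mathbb R^6$ put

$$p_1=x_1,\qquad p_2=x_2,\qquad p_3=-x_1-x_2+\delta\chi,\qquad f_a^\pm=\pm p_a+\varepsilon|x|^2\quad(a=1,2,3).$$

Let $M=\{|x|^2\le9\rho^2\}$, and take $\mu^0$ so large that $N=M$ and $\mu^0$ is strictly realistic. We choose first $\delta>0$ and then $\varepsilon>0$ small.

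Every critical point has $z=0$. If a multiplier involves two different indices $a$, the common kernel lies in the $z$-space, where the Hessian of the Lagrangian is $2(\varepsilon+\nu)I$. Otherwise the Lagrangian is $tp_a+(\varepsilon+\nu)|x|^2$, up to a constant. Stationarity then gives $|t|\le6\rho(\varepsilon+\nu)$, so the Hessian is positive definite for small $\delta$. Hence (SOC) holds.

Now add $bz_k$ to the $k$-th objective, with $b>0$ small. Condition (SOC) persists, as in the proof of Theorem 3.1. In a linear relation between the gradients, the $z$-components force the vector of the six objective coefficients to be a multiple of $z$. This vector determines the relation, so (A3a) holds. We may assume $|f_a^\pm\mp p_a|\le\delta/10$ on $M$.

Suppose that a homeomorphism $h$ makes all goal sets convex. For an integer $t$ with $|t|\le2q$, separate the images of the disjoint goal sets $\{f_a^+\le t-\delta/5\}$ and $\{f_a^-\le-t-\delta/5\}$. This gives an affine function $\ell_{a,t}$ such that $\ell_{a,t}\circ h$ has the sign of $p_a-t$ wherever $|p_a-t|\ge\delta/3$.

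Consider the points $u^1=(2\rho,-\rho,0)$, $u^2=(-\rho,2\rho,0)$ and $u^3=(-\rho,-\rho,0)$. Let $T$ be the straight triangle with vertices $h(u^a)$, parametrized by barycentric coordinates. By convexity of the goal sets, $p_a\circ h^{-1}\le-\rho+1$ on the side opposite to $h(u^a)$.

Compare the map $(x_1,x_2)\circ h^{-1}$ on $T$ with the affine map that has the same values at the vertices. On $\partial T$, the straight homotopy between them avoids every point where all $p_a>-\rho+2$. By the homotopy invariance of the degree, all such points are attained on $T$.

Consequently, for each $(i,j)$, the triple $(\ell_{1,i},\ell_{2,j},\ell_{3,-i-j})$ takes on $T$ all six non-constant sign vectors. It also takes the sign vector $(e_{ij},e_{ij},e_{ij})$, namely where $(x_1,x_2)=(i,j)+e_{ij}(\delta/3,\delta/3)$.

The six non-constant sign vectors force every nonzero relation between the three linear parts on $T$ to have coefficients of one strict sign. With positive coefficients, the corresponding combination of the three functions is a constant of sign $e_{ij}$. By Cramer's rule, $e_{ij}$ is the sign of a fixed polynomial of degree five in the coefficients of the three functions, the product of a $2\times2$ and a $3\times3$ determinant.

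Altogether, $q^2$ polynomials in at most $12q$ variables are involved. By Warren's theorem [17], $m$ polynomials of degree at most $d$ in $k\le m$ variables take at most $(4edm/k)^k$ strict sign vectors. Here this bound is $2^{O(q\log q)}$, which is less than $2^{q^2}$ for large $q$. So for some choice of the signs $e_{ij}$ no such $h$ exists.

**Remark 4.3** We do not know whether (A3a) alone suffices for $l=3,4,5$.
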